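# Strong mixing of spatio-temporal processes observed with error at moving locations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A spatio-temporal process is often observed at $N$ locations which change with time, whereas its mixing properties are specified at fixed locations. Pairwise mixing is known to pass to the observations. We ask whether strong mixing does, and show that the answer depends on the size of the observation errors.

Suppose that at any $m$ fixed locations the process is absolutely regular with coefficient at most $Cm^\kappa e^{-\lambda t}$. Suppose also that the moving locations are strongly mixing and independent of the process, and put $\theta=\lambda/(\kappa N)$. If observations are missing independently with probability $q$, they are strongly mixing when $q>e^{-\theta}$. They need not be when $q<e^{-\theta}$, even for iid locations. If instead the errors are Gaussian and the process has bounded moments of some order above four, the observations are strongly mixing when the signal-to-noise ratio is below $4\theta$. They need not be, along a deterministic path of locations, when it exceeds $2(e^{2\theta}-1)$. The critical ratio, over designs that need not be stationary, is thus asymptotic to $4\lambda/(\kappa N)$ as $N\to\infty$. Without errors, any unbounded growth of the coefficient in $m$ allows a counterexample.

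**Keywords and phrases** Absolute regularity, error exponents, missing observations, random design, spatio-temporal processes, strong mixing.

## 1 Introduction

Johannes and Subba Rao (2006) study prediction in the model
$$Y_{t,i}=\Phi_t(U_{t,i})+V_{t,i},\qquad i=1,\dots,N,\tag{1.1}$$
where $\{\Phi_t(\cdot)\}_t$ is stationary in time, the locations $U_{t,i}$ move, and the errors $V_{t,i}$ are iid. Their mixing assumptions on $\Phi$ concern finitely many fixed locations, with a constant that may depend on how many there are. Their Proposition 2.1 shows that 2-mixing, which compares two time points, passes to the observations. The errors play no part in that argument. In Remark 4.2 they propose to strengthen the assumptions to geometric strong mixing, in order to apply results of Bosq (1998).

This raises the question of whether strong mixing passes to the observations too. The obstacle is that the past and future of (1.1) may involve infinitely many locations. We show that it does not pass in general, that observation errors can restore it, and we determine how much error is needed.

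The available inheritance results of which we are aware assume mixing of the whole underlying process. Examples are Brandes, Curato and Stelzer (2023) for sampling at renewal times, and Pawlas and Švarc Petráková (2026, Example 3) for a field read at the points of a point process. This is much more than is usually assumed in spatial statistics, where mixing bounds are allowed to grow with the number of sites, typically as a power (cf. Bolthausen (1982), Bradley (1989), Tran (1990)). Heinrichs (2026) derives absolute regularity from physical dependence and smoothness of joint densities; we assume no causal representation. Rebeschini and van Handel (2015) find a transition in the noise level for a different property, the stability of an infinite dimensional filter. We know of no earlier result in which errors convert a size-dependent mixing bound into strong mixing.

The following heuristic explains the threshold. Suppose observations are missing with probability $q$. A completely unobserved stretch of length $\ell$ occurs within a distance of about $q^{-N\ell}$ from any time point. The locations visited before reaching it cost a factor $q^{-\kappa N\ell}$ in the mixing bound, and the stretch gains a factor $e^{-\lambda\ell}$. If the gain is the larger, the observations split at every scale into almost independent pieces. If not, the process can carry an error-correcting code which repairs the gaps at every scale, although few fixed locations see nothing of its long parity checks.

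In Section 2 we state the assumptions. In Section 3 we give the threshold for missing observations, and bounds for Gaussian errors which agree to first order as $N\to\infty$. In Section 4 we consider error-free observations, unrestricted mixing constants and smooth processes. The proofs are collected in the Appendix.

## 2 The model and observations

Let $\Omega=[0,1]^d$, and let $\{\Phi_t(u);t\in\mathbb Z,u\in\Omega\}$ be real valued, jointly measurable and stationary in $t$. The design $U_t=(U_{t,1},\dots,U_{t,N})$ is any random sequence in $\Omega^N$. Put $Z_{t,i}=\Phi_t(U_{t,i})$. We consider two kinds of error.

**(M)** Independently for each $(t,i)$, $Y_{t,i}$ is missing with probability $q\in(0,1)$ and otherwise equals $Z_{t,i}$.

**(G)** $Y_{t,i}=Z_{t,i}+V_{t,i}$, where the $V_{t,i}$ are iid $N(0,\sigma^2)$ and $\sigma>0$.

The process, the design and the errors are independent. We observe $W_t=(U_t,Y_t)$.

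For random elements $\xi,\zeta$, let $\alpha(\xi,\zeta)=\sup|P(A\cap B)-P(A)P(B)|$ over $A\in\sigma(\xi)$ and $B\in\sigma(\zeta)$. Let $\beta(\xi,\zeta)=\frac12\|P_{\xi,\zeta}-P_\xi\otimes P_\zeta\|$, where $\|\cdot\|$ is the total variation norm. Then $\alpha\le\beta$ (see Bradley (2005)). For a sequence $X$ put $\alpha_X(t)=\sup_a\alpha(X_{\le a},X_{\ge a+t})$, and define $\beta_X(t)$ likewise. We call $X$ strongly mixing if $\alpha_X(t)\to0$.

Finally, let $\beta_m(t)$ be the supremum over $u_1,\dots,u_m\in\Omega$ of the coefficient $\beta_X(t)$ of the series $X_s=(\Phi_s(u_1),\dots,\Phi_s(u_m))$.

**ASSUMPTION 2.1.** *There are $\kappa,\lambda>0$ and $C<\infty$ such that $\beta_m(t)\le Cm^\kappa e^{-\lambda t}$ for all $m,t\ge1$.*

**ASSUMPTION 2.2** (used only under (G)). *We have $\sup_u\operatorname{var}\Phi_0(u)\le v$, and $\sup_u\mathbb E|\Phi_0(u)|^p<\infty$ for some $p>4$.*

Throughout, $\theta=\lambda/(\kappa N)$.

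**REMARK 2.1.** Assumption 2.1 does not make the function valued series $\{\Phi_t(\cdot)\}_t$ absolutely regular. For example, independent copies of a Gaussian AR(1) series with nonzero coefficient, placed on countably many disjoint regions, satisfy it with $\kappa=1$. The coefficient $\beta$ of the whole field equals one at every lag. □

## 3 Mixing of the observations

### 3.1 Missing observations

**THEOREM 3.1.** *Consider model (M).*

*(i) Suppose Assumption 2.1 holds and $q>e^{-\theta}$. Then for each $0<\mu<\lambda-\kappa N\log(1/q)$ there is a constant $C$ such that, for every design and all $t\geq1$,*
$$\alpha_W(t)\le\alpha_U(t)+Ce^{-\mu t},\qquad \beta_W(t)\le\beta_U(t)+Ce^{-\mu t}.\tag{3.1}$$

*(ii) Suppose $q<e^{-\theta}$. Then there is a process with values in $[0,1]$ satisfying Assumption 2.1 such that, when the $U_{t,i}$ are iid uniform on $\Omega$, $\alpha_W(t)\ge1/6$ for all $t$.*

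### 3.2 Gaussian errors

Gaussian errors never delete an observation, but the same transition occurs.

**THEOREM 3.2.** *Consider model (G).*

*(i) Suppose Assumptions 2.1 and 2.2 hold and $v/\sigma^2<2\theta$. Then (3.1) holds for each $0<\mu<\lambda-\kappa Nv/(2\sigma^2)$.*

*(ii) Suppose Assumptions 2.1 and 2.2 hold and $v/\sigma^2<4\theta$. Then, for every design,*
$$\alpha_W(t)\le\alpha_U(t)+Ct^{-1/2}.$$

*(iii) Suppose $v/\sigma^2>2(e^{2\theta}-1)$. Then there are a bounded process satisfying Assumptions 2.1 and 2.2, and a deterministic design, such that $\alpha_W(t)\ge1/5$ for all $t$.*

A deterministic design has $\alpha_U\equiv0$. Let $s_c$ be the supremum of the ratios $v/\sigma^2$ at which Assumptions 2.1 and 2.2 imply strong mixing of $W$ for every strongly mixing design, stationary or not. Parts (ii) and (iii) give the following.

**COROLLARY 3.3.** *We have $4\theta\le s_c\le2(e^{2\theta}-1)$. In particular, $Ns_c\to4\lambda/\kappa$ as $N\to\infty$ with $\kappa$ and $\lambda$ fixed.*

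**REMARK 3.1.** The three parts compare $\theta$ with $v/(2\sigma^2)$, $v/(4\sigma^2)$ and $\frac12\log(1+v/(2\sigma^2))$. For the Gaussian channel these are the zero-rate sphere packing exponent, the zero-rate reliability, and the cutoff rate for Gaussian inputs (Shannon (1959), Gallager (1968)). Part (i) uses errors large enough to hide the signal on a window altogether. Part (ii) uses the more frequent errors which merely confuse two possible signals. □

## 4 The role of the assumptions

If $\beta_m(t)\le Ce^{-\lambda t}$ with $C$ independent of $m$, strong mixing passes to the observations by conditioning on the design. Without errors this cannot be relaxed at all.

**PROPOSITION 4.1.** *Let $\lambda>0$, and let $C_m\ge1$ increase to infinity, however slowly. There is a process with values in $[0,1]$ and $\beta_m(t)\le e^{2\lambda}C_me^{-\lambda t}$ such that, for iid uniform locations and $Y=Z$, $\alpha_W(t)\ge1/6$ for all $t$.*

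With errors, some restriction on the growth in $m$ is still needed, even for iid locations.

**PROPOSITION 4.2.** *Consider model (G) with any $\sigma$ and iid uniform locations. There is a bounded process such that, for each $m$, $\beta_m(t)=0$ for all large $t$, and yet $\alpha_W(t)=1/4$ for all $t$.*

Thus the strengthened mixing assumptions in Remark 4.2 of Johannes and Subba Rao (2006) do not by themselves make the observations strongly mixing. This does not affect their results under 2-mixing.

In the other direction, spatial smoothness reduces the amount of error that is needed.

**PROPOSITION 4.3.** *Consider model (G) under Assumptions 2.1 and 2.2. Let $r>0$, and suppose that for each $m$ there are locations $x_1,\dots,x_m$ and functions $w_1,\dots,w_m$ with*
$$\sup_u\mathbb E\Big|\Phi_0(u)-\sum_{i=1}^m w_i(u)\Phi_0(x_i)\Big|^2\le Cm^{-2r}.$$
*If $v/\sigma^2<4r\theta$, then (3.1) holds for some $\mu>0$. If the approximation condition holds for every $r$, then (3.1) holds for every $\sigma>0$ and every $0<\mu<\lambda$.*

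## 5 Concluding remarks

Observation errors change the mixing properties of model (1.1) qualitatively. The critical level is set by a comparison between the decay of dependence in time, its growth with the number of locations, and an error exponent of the noise.

Several questions remain. We have not decided the case $q=e^{-\theta}$, nor found $s_c$ exactly for fixed $\theta$. The design in Theorem 3.2(iii) is not stationary, and the Gaussian threshold for iid designs may be higher. Finally, our proofs use absolute regularity in Assumption 2.1, and we do not know whether $\beta$ can be replaced there by $\alpha$.

## A Appendix: Proofs

We write $Z_I=(Z_s)_{s\in I}$, and $|\cdot|$ denotes the Euclidean or Frobenius norm. A *window* is an interval of integers. The constant $C$ may change from line to line, and other notation is local to each subsection.

### A.1 Reduction to a fixed design

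Given the design, the law of $Y_{\le a}$ depends only on $U_{\le a}$, and similarly for the future. Compare the joint law of the past and future of $W$ first with the law under which they are conditionally independent given $U$, and then with the product of its marginals. This gives
$$\beta_W(t)\le\beta_U(t)+\sup_{\underline u}\beta_{Y|U=\underline u}(t).$$
Decomposing a covariance by conditioning on $U$ gives the same inequality for $\alpha$. This is the conditioning argument of Johannes and Subba Rao (2006, Proposition 2.1).

In Sections A.2 and A.3 we therefore fix the design, and no constant will depend on it. Assumption 2.1 gives, for finite sets $I,J$,
$$\beta(Z_I,Z_J)\le C(|I|+|J|)^\kappa e^{-\lambda t}\quad\text{if }\min J-\max I\ge t.\tag{A.1}$$
This remains true if $Y_I$ and $Y_J$ are adjoined.

Under (G) we may subtract the means and suppose that $\mathbb EZ_s=0$. Davydov's inequality states that $|\operatorname{cov}(\xi,\zeta)|\le8\alpha(\xi,\zeta)^{1-2/r}\|\xi\|_r\|\zeta\|_r$ for $r>2$ (Hall and Heyde (1980), Corollary A.2). Hence the covariances of the $Z_{s,i}$, and of their squares, decay geometrically in the time lag. So for fixed $\bar v>Nv$ and any window $B$ of length $\ell$,
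$$P(|Z_B|^2>\bar v\ell)\le C/\ell,\qquad |\operatorname{var}(Z_B)|\le C\ell^{1/2}.\tag{A.2}$$
Only (A.1) and, under (G), (A.2) are used in the next two subsections.

### A.2 Proof of Theorems 3.1(i) and 3.2(i)

Let $D=N\log(1/q)$ under (M) and $D=Nv/(2\sigma^2)$ under (G). Choose $D<D_1<D_2$ and $\epsilon>0$ with $\lambda-\kappa D_2(1+\epsilon)\ge\mu$. Let $\ell$ be large and put $\omega=e^{-D_1\ell}$.

*Step 1: one window.* We use a signed version of Doeblin's minorisation. For a window $B$ of length $\ell$, let $K(z)$ be the law of $Y_B$ given $Z_B=z$. Let $\pi$ be the law of a completely missing window under (M), and let $\pi=N(0,\sigma^2I)$ under (G). Always $\|K(z)-\omega\pi\|\le1+\omega$. Call $B$ *bad* if $\|K(Z_B)-\omega\pi\|>1-\omega/2$. We claim that
$$P(B\text{ is bad})\le C/\ell.\tag{A.3}$$

Under (M), $K(z)\ge\omega\pi$, so no window is bad. Under (G), put $f=dK(z)/d\pi$. Then
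$$\|K(z)-\omega\pi\|=1-\omega+2\int(\omega-f)_+\,d\pi\le1-\omega+2\omega\,\pi(f<\omega).$$
Under $\pi$, $\log f$ is $N(-x,2x)$ with $x=|z|^2/(2\sigma^2)$. Choose $\bar v>Nv$ with $\bar v/(2\sigma^2)<D_1$. If $|z|^2\le\bar v\ell$, Chebyshev's inequality gives $\pi(f<\omega)\le1/4$ for large $\ell$. Now (A.2) gives (A.3).

*Step 2: many windows.* Since $\beta$ is the supremum of its values over finite sets of times, it suffices to obtain a bound uniform in $n$ after setting $Z_s=0$ for $|s|>n$. Define
$$b(t,m)=\sup\beta\big((Y_{\le a},Z_I),(Y_{\ge a+t},Z_J)\big).$$
The supremum is over $a$, $I\subset(-\infty,a]$ and $J\subset[a+t,\infty)$ with $|I|+|J|\le m$. Note that $b(t,m)=0$ for $t>2n$.

Fix $a,I,J$, and put $M=\ell\lceil\ell/\omega\rceil$. Among the windows $(a-i\ell^2-\ell,\,a-i\ell^2]$, $i\ge1$, let $B_1,\dots,B_M$ be the first $M$ which miss $I$. They lie within distance $(M+m+1)\ell^2$ of $a$.

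The kernel from $Z_{\le a}$ to $(Y_{\le a},Z_I)$ is a product $K=K_0K_1\cdots K_M$. Here $K_j$ acts on $B_j$, and $K_0$ acts on the remaining times. Put
$$R_j=K_j-\omega\pi,\qquad \Pi_j=\prod_{i<j}\|R_i\|.$$
Let $\tau$ be the first $j\le M$ with $\Pi_j>2e^{-\omega j/4}$, and let $\tau=M+1$ if there is none. Expanding one factor at a time,
$$K=\sum_{j=1}^M 1_{\{j<\tau\}}\,K_0R_1\cdots R_{j-1}(\omega\pi)K_{j+1}\cdots K_M+\Gamma.\tag{A.4}$$
The remainder satisfies $\|\Gamma\|=\Pi_\tau\le4$, and $\|\Gamma\|\le4e^{-\ell^2/4}$ when $\tau=M+1$.

Divide the windows into consecutive batches of $\ell$. If no batch has more than $\ell/6$ bad windows, each complete batch contributes at most $\omega\ell(\frac16-\frac5{12})=-\omega\ell/4$ to $\log\Pi_j$. Hence $\log\Pi_j\le-\omega j/4+5\omega\ell/4$ for all $j$, and $\tau=M+1$.

By (A.1) and (A.3), any $\lceil\ell/6\rceil$ given windows in a batch are all bad with probability at most
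$$(C/\ell)^{\ell/6}+C\ell^{2\kappa+1}e^{-\lambda(\ell^2-\ell)}.$$
There are at most $M2^\ell=e^{O(\ell)}$ such choices. Therefore
$$\mathbb E\|\Gamma\|\le Ce^{-\lambda\ell}.\tag{A.5}$$

*Step 3: the recursion.* Let $\xi_1$ consist of the components of $(Y_{\le a},Z_I)$ before $B_j$. Let $\xi_2$ consist of all $Z_s$ with $\max B_j<s\le a$. The event $\{j<\tau\}$ is determined by $\xi_2$. So the $j$th term of (A.4) is the Markov kernel which produces $(\xi_1,\xi_2)$, followed by a signed kernel of norm at most $w_j=2\omega e^{-\omega j/4}$. Moreover $\sum_jw_j\le8$.

Decompose the kernel $K'$ of the future in the mirror-image way, with near part $\xi_3$ and far part $\xi_4$. Separating $\xi_1$, then $\xi_4$, then $\xi_2$ from $\xi_3$, the triangle inequality gives
$$\beta(\xi_1\xi_2,\xi_3\xi_4)\le2\beta(\xi_1,\xi_2\xi_3\xi_4)+2\beta(\xi_1\xi_2\xi_3,\xi_4)+\beta(\xi_2,\xi_3).$$
The right side is at most $4b(\ell,m')+C(m')^\kappa e^{-\lambda t}$, where $m'=m+2(M+m+1)\ell^2$.

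Let $\Delta$ be the joint law of $Z_{\le a}$ and $Z_{\ge a+t}$ minus the product of its marginals. The coefficient to be bounded is $\frac12\|\Delta(K\otimes K')\|$. Inserting the two decompositions and using (A.5),
$$b(t,m)\le256\,b(\ell,m')+C(m')^\kappa e^{-\lambda t}+Ce^{-\lambda\ell}.$$

Take $m=e^{D_2t}$ and $\ell=\lceil(1+\epsilon)t\rceil$. For large $t$ we have $m'\le e^{D_2\ell}$. Hence $b(t):=b(t,e^{D_2t})$ satisfies
$$b(t)\le256\,b(\lceil(1+\epsilon)t\rceil)+Ce^{-\mu t}.$$
Iterating until the argument exceeds $2n$ gives
$$b(t)\le C\sum_{k\ge0}256^ke^{-\mu t(1+k\epsilon)}\le2Ce^{-\mu t}$$
for all $t$ beyond a constant which does not depend on $n$. □

### A.3 Proof of Theorem 3.2(ii)

Choose $\bar v>Nv$, $0<\epsilon<1/4$, $D_1$, $D_2$ and $\gamma$ such that
$$\frac{(1+4\epsilon)\bar v}{4\sigma^2}<D_1<D_2<\frac\lambda\kappa,\qquad \frac{D_1}{D_2}<\gamma<1.$$
For large $L$ put $\ell=\ell(L)=\lceil D_2^{-1}\log L\rceil$ and $n(L)=\lceil\ell^3e^{D_1\ell}\rceil$. Then $n(L)=O(L^{\gamma'})$ for some $\gamma'<\gamma$.

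Call $z,z'\in\mathbb R^{N\ell}$ *close* if $|z-z'|^2\le2(1+4\epsilon)\bar v\ell$. For close vectors and large $\ell$, the Gaussian laws $K(z)$ and $K(z')$ have overlap
$$\int K(z)\wedge K(z')=2P\big(N(0,1)>|z-z'|/(2\sigma)\big)\ge e^{-D_1\ell}.\tag{A.6}$$

For a random vector $S$ with $|S|\le1$ put $\phi(\mathcal G)=\mathbb E|\mathbb E(S|\mathcal G)|$. This increases with $\mathcal G$. The first lemma removes the distant part of $\mathcal G$, at the cost of revealing the signal on some windows.

**LEMMA A.1.** *Let $\mathcal G=\sigma(Y_E,Z_I)$. Let $B_1<\dots<B_n$ be $n=n(L)$ disjoint windows of length $\ell(L)$ which miss $I$. Let $S$ be a function of $(Y,Z)$ at times before $B_1$. Suppose all these times and sets lie in an interval of length $5L$. Put $E^+=E\cup\bigcup_iB_i$ and*
$$\mathcal H_j=\sigma\big(Y_{E^+\setminus B_j},\,Z_{I\cup B_1\cup\dots\cup B_{j-1}}\big).$$
*Let $\mathcal G_j$ be generated by those of these variables which precede $B_j$. Then for some $j$ the following hold.*

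*(a) If $Z'$ is a conditionally independent copy of $Z_{B_j}$ given $\mathcal H_j$, then*
$$\phi(\mathcal G)\le\phi(\mathcal G_j)+2P(Z_{B_j}\text{ and }Z'\text{ are not close})+C/\ell.$$

*(b) If $S$ is a positive semidefinite matrix, then $\phi(\mathcal G)\le k\phi(\mathcal G_j)+C/\ell$, where $k=1+1/(4\epsilon)$.*

*The same holds with time reversed.*

**PROOF.** The martingale $M_j=\mathbb E(S|Y_{E^+},Z_I,Z_{B_1},\dots,Z_{B_j})$ has orthogonal increments. So $\mathbb E|M_j-M_{j-1}|^2\le1/n$ for some $j$. Write $B=B_j$, and let $h$ be the vector of variables generating $\mathcal H_j$.

The errors on $B$ are independent of $(S,h,Z_B)$. Hence $M_j=f(h,Z_B)$, where $f(h,Z_B)=\mathbb E(S|h,Z_B)$. Also $M_{j-1}=g(h,Y_B)$ for some $g$. Put
$$\delta(h,z)=\int|f(h,z)-g(h,y)|^2K(z,dy),$$
so that $\mathbb E\delta(h,Z_B)\le1/n$.

Given $h$, call $z$ *good* if $|z|^2\le\bar v\ell$ and $\delta(h,z)\le\ell^{-2}e^{-D_1\ell}$. By (A.2) and Markov's inequality, $Z_B$ is good with probability $1-O(1/\ell)$. If $z,z'$ are good and close, integrating against $K(z)\wedge K(z')$ and using (A.6) gives
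$$|f(h,z)-f(h,z')|^2\le2e^{D_1\ell}\big(\delta(h,z)+\delta(h,z')\big)\le4/\ell^2.\tag{A.7}$$
Since
$$\phi(\mathcal G)\le\mathbb E|f(h,Z_B)|\le\phi(\mathcal H_j)+\mathbb E|f(h,Z_B)-f(h,Z')|,$$
this proves (a) with $\mathcal H_j$ in place of $\mathcal G_j$.

For (b) we use Plotkin's argument. Fix $h$. Two good vectors which are not close have inner product below $-4\epsilon\bar v\ell$. Expanding the squared norm of their sum shows that a family of good vectors, no two of them close, has at most $k$ members. Take a maximal family, and divide the good vectors into at most $k$ classes, each close to one member.

For a class $\mathcal C$, (A.7) gives
$$\mathbb E(|f|1_{\mathcal C}\,|\,h)\le|\mathbb E(f1_{\mathcal C}\,|\,h)|+(4/\ell)P(\mathcal C\,|\,h).$$
The Frobenius norm is monotone on positive semidefinite matrices, so $|\mathbb E(f1_{\mathcal C}|h)|\le|\mathbb E(S|h)|$. Summing over the classes proves (b) with $\mathcal H_j$ in place of $\mathcal G_j$.

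Finally, by (A.1), the variables before $B$ and those after $B$ have coefficient $\beta$ at most $CL^\kappa e^{-\lambda\ell}=O(1/\ell)$. Write $\phi(\mathcal H_j)=\sup_{|\psi|\le1}\mathbb E\langle S,\psi(h)\rangle$, and replace the variables after $B$ by an independent copy. This gives $\phi(\mathcal H_j)\le\phi(\mathcal G_j)+C/\ell$. □

Part (b) loses a constant factor, so it can be applied only a bounded number of times. That is enough to control the probability in part (a).

**LEMMA A.2.** *Let $B$ be a window of length $\ell=\ell(L)$. Let $\mathcal H=\sigma(Y_E,Z_I)$, where $E\cup I$ misses $B$ and lies within distance $2L$ of it. Suppose every window of length $3\ell$ within distance $2L^\gamma$ of $B$ contains a window of length $\ell$ which misses $I$. If $Z'$ is a conditionally independent copy of $Z_B$ given $\mathcal H$, then*
$$P(Z_B\text{ and }Z'\text{ are not close})\le C\ell^{-1/2}.$$

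**PROOF.** Remove $\lceil\epsilon\ell\rceil$ times from each end of $B$, and let $X$ and $X'$ be the remaining parts of $Z_B$ and $Z'$. Put
$$S=(\bar v\ell)^{-1}XX^{\top}1_{\{|X|^2\le\bar v\ell\}},$$
and define $S'$ from $X'$ in the same way. By (A.2), $|\mathbb ES|\le C\ell^{-1/2}$.

Let $L_i=L^{\gamma^i}$, and fix $i_0\geq1$ with $\kappa D_2\gamma^{i_0}<\lambda\epsilon$. For $i=0,\dots,i_0-1$, apply Lemma A.1(b) at scale $L_i$, first to the right of $B$ and then to the left. Use windows at distances in $(L_{i+1}/2,L_{i+1}]$ from $B$. There are at least $L_{i+1}/(6\ell)-2\ge n(L_i)$ disjoint ones which miss $I$. They also miss the windows revealed at earlier scales, which are farther away.

After step $i$, all conditioning variables lie outside $B$ and within distance $L_{i+1}$ of it. We end with a sigma-algebra $\mathcal H'$ such that
$$\phi(\mathcal H)\le k^{2i_0}\phi(\mathcal H')+C/\ell.$$
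By (A.1), the left part of $\mathcal H'$, the vector $X$ and the right part of $\mathcal H'$ have a joint law within $CL_{i_0}^\kappa e^{-\lambda\epsilon\ell}=O(1/\ell)$ of the product law. So $\phi(\mathcal H')\le|\mathbb ES|+C/\ell$, and
$$\mathbb E\langle S,S'\rangle=\mathbb E|\mathbb E(S|\mathcal H)|^2\le\phi(\mathcal H)\le C\ell^{-1/2}.$$

When neither truncation acts, $\langle S,S'\rangle=\langle X,X'\rangle^2/(\bar v\ell)^2$. Thus Markov's inequality and (A.2) show that the following all hold, outside an event of probability $C\ell^{-1/2}$:

- $|\langle X,X'\rangle|\le\epsilon\bar v\ell$;
- $Z_B$ and $Z'$ have squared norms at most $\bar v\ell$;
- the removed parts of each have squared norm at most $3\epsilon\bar v\ell$.

Then $\langle Z_B,Z'\rangle\ge-4\epsilon\bar v\ell$, and the two vectors are close. □

**PROOF OF THEOREM 3.2(ii).** We may shift the design so that the past ends at time $0$. Let $t$ be large, and now put $L_0=e^{D_2t}$ and $L_{i+1}=L_i^{1/\gamma}$. With $\ell_i=\ell(L_{i+1})$, let $I_i$ be the union of those windows $[2j\ell_i,(2j+1)\ell_i)$, $j\in\mathbb Z$, which lie in $\{L_i/2<|s|\le L_i\}$. Define
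$$\mathcal P_i=\sigma\big(Y_{[-L_i,0]},Z_{I_i\cap(-\infty,0)}\big),\qquad \mathcal F_i=\sigma\big(Y_{[t,L_i]},Z_{I_i\cap(0,\infty)}\big).$$

Recall that $4\alpha(\mathcal G,\mathcal F)=\sup\mathbb E|\mathbb E(G-\mathbb EG\,|\,\mathcal G)|$, the supremum being over $\mathcal F$-measurable $G$ with $|G|\le1$. Take such a $G$ for $\mathcal F_{i+1}$, and put $S=(G-\mathbb EG)/2$. Apply Lemma A.1(a), with time reversed, to $\mathcal G=\mathcal P_{i+1}$ and $L=L_{i+1}$. Use $n(L)$ of the windows forming the negative part of $I_i$.

The resulting $\mathcal G_j$ is contained in $\mathcal P_i$. The resulting $\mathcal H_j$ satisfies the conditions of Lemma A.2, because the windows of $I_i$ alternate with unrevealed ones and $I_{i+1}$ is at distance more than $2L^\gamma$ from them. Hence
$$\alpha(\mathcal P_{i+1},\mathcal F_{i+1})\le\alpha(\mathcal P_i,\mathcal F_{i+1})+C(\log L_i)^{-1/2}.$$
The same argument on the other side replaces $\mathcal F_{i+1}$ by $\mathcal F_i$.

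Summing over $i$, and using (A.1) for $\alpha(\mathcal P_0,\mathcal F_0)$, we obtain
$$\alpha(Y_{\le0},Y_{\ge t})\le\sup_i\alpha(\mathcal P_i,\mathcal F_i)\le Ce^{(\kappa D_2-\lambda)t}+Ct^{-1/2}\sum_{i\geq 0}\gamma^{i/2}.\qquad\square$$

### A.4 A code whose long checks are hidden

Put $R_0=N\log(1/q)$ under (M), and $R_0=\frac N2\log(1+v/(2\sigma^2))$ under (G). The hypotheses of Theorems 3.1(ii) and 3.2(iii) both say that $R_0>\lambda/\kappa$.

The construction borrows ever longer parity checks from Elias (1954), accumulators from Divsalar, Jin and McEliece (1998), and the random coding bound from Viterbi (1967) and Gallager (1968). The additional requirement here is the exact independence in (i).

**LEMMA A.3.** *Let $0<R<R_0$. There are an integer $b$, a constant $T_0\ge b$ and a finite set $\mathcal X\subset\mathbb R^N$ such that, for each $t\ge1$, some finite random sequence $z=(z_i)$ in $\mathcal X$ has the following properties.*

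*(i) $z_I$ and $z_J$ are independent whenever $\min J-\max I\ge T_0+R^{-1}\log(|I|+|J|)$.*

*(ii) When $z$ is observed with errors, there are events $A,A'$ with $P(A\cap A')-P(A)P(A')\ge1/5$. Here $A'$ depends on the last $b$ times, and $A$ only on times more than $t$ steps before these.*

*(iii) Under (G), every entry has variance at most $v$. Under (M), the $N$ entries of each $z_i$ coincide and the last $b$ terms are equal.*

**PROOF.** *Step 1: transmitting one symbol.* Choose $R'\in(R,R_0)$ and an integer $g\ge3$ with $R(1+3/g)<R'$. For large $b$, let $Q$ be a power of two such that $n=Q/4$ lies in $[e^{bR'},2e^{bR'}]$. Let $\mathbb F$ be the field with $Q$ elements.

We represent each $x\in\mathbb F$ by a word in $(\mathbb R^N)^b$. Let $\mathsf B(x,x')$ be the Hellinger affinity $\int\sqrt{dP_x\,dP_{x'}}$ between the laws of the corresponding observations. We require
$$\eta:=Q^{-1}\sum_{x\ne x'}\mathsf B(x,x')\le1/(640g).\tag{A.8}$$

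Under (M), use distinct constant words. Then $\eta\le Qq^{Nb}\to0$ as $b\to\infty$.

Under (G), choose iid $N(0,v')$ entries, where $v'<v$ and $\frac N2\log(1+v'/(2\sigma^2))>R'$. Then
$$\mathbb E\eta\le Q\big(1+v'/(2\sigma^2)\big)^{-Nb/2}\to0.$$
By Chebyshev's inequality, with probability $1-O(b/Q)$ every coordinate has mean square at most $v$ over the $Q$ words.

In both cases we fix $b$ and a suitable set of words. Neither depends on $t$.

*Step 2: the checks.* Put $K=gt$, $L=gn^{K-1}$ and $n_j=2gn^{j-1}$. For $1\le j\le K$, let $P_j$ be the set of odd multiples of $gn^{j-1}$ in $[1,L]$. These sets are disjoint, $P_j$ has spacing $n_j$, and $P_K=\{L\}$. Put $A_0=\{1,\dots,L\}$ and $A_j=A_{j-1}\setminus P_j$.

Given nonzero coefficients $h_{j,i}\in\mathbb F$ and $x\in\mathbb F^L$, define $x^{(0)}=x$ and
$$x^{(j)}_i=\sum_{i'\in A_{j-1},\ i'\le i}h_{j,i'}\,x^{(j-1)}_{i'},\qquad i\in A_{j-1}.$$
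Let $\mathcal C_j$ be the set of $x$ such that $x^{(l)}$ vanishes on $P_l$ for all $l\le j$.

Call the intervals $(c',c]$ between consecutive points of $P_j\cup\{0\}$ the *blocks* of level $j$. The constraints of level $j$ say that $\sum h_{j,i}x_i^{(j-1)}=0$, summed over $i\in A_{j-1}$ in each such block.

Take $x$ uniform on $\mathcal C_K$ and a fixed vector $d\in\mathbb F^L$. The sequence $z$ consists of slots of length $b$. They carry the words for $x_1+d_1,\dots,x_{L-1}+d_{L-1}$, then $t$ slots of zeros, and then the word for $x_L+d_L$.

*Step 3: independence.* Writing $i^-$ for the predecessor of $i$ in $A_{j-1}$, we have
$$x_i^{(j-1)}=h_{j,i}^{-1}\big(x_i^{(j)}-x_{i^-}^{(j)}\big),\tag{A.9}$$
where the last term is omitted if there is no predecessor. So $x\mapsto x^{(j)}|_{A_j}$ is a linear bijection from $\mathcal C_j$ onto $\mathbb F^{A_j}$.

Iterating (A.9) expresses $x_i$, for $x\in\mathcal C_j$, through coordinates $x^{(j)}_{i'}$ with $i'\in A_j$ and $i'\le i$. A step to a predecessor skips only multiples of $g$. Hence $[i',i)$ contains at most $j$ integers not divisible by $g$, and
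$$i-i'\le r_j:=(j+1)g/(g-1).$$
In particular $x_i$ depends on at most $2j+3$ such coordinates. Under the uniform law on $\mathcal C_j$, sets of symbols separated by more than $r_j$ are therefore independent. If $j<K$, then under this law $x_L$ is also independent of all the other symbols, since no constraint involves it.

We claim that for $j<K$, under the uniform law on $\mathcal C_K$, any $n^j$ coordinates of $x^{(j)}|_{A_j}$ are iid uniform. By (A.9) they are functions of at most $2n^j\le n^{j+1}$ coordinates of $x^{(j+1)}|_{A_{j+1}}$. By downward induction on $j$, their law is thus the same as under the uniform law on $\mathcal C_{j+1}$. Under that law, $x^{(j)}|_{A_j}$ is uniform subject to one equation for each block of level $j+1$. Each equation has at least $(g-1)n^j>n^j$ nonzero coefficients, which proves the claim. The case $j=0$ shows that each symbol is uniform, and (iii) follows.

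Now let $|I|+|J|=m$, and let $j$ be the least integer with $m(2j+3)\le n^j$. If $j<K$, the claim shows that the symbols involved have the same law as under the uniform law on $\mathcal C_j$. If $j\ge K$, then $r_K\le r_j$ and $t\le j/g$. In both cases $z_I$ and $z_J$ are independent as soon as their slots are more than $r_j+j/g$ apart.

A time gap of $b\{(1+3/g)j+3\}$ ensures this. Since $j\le(1+o(1))\log m/(bR')$ as $m\to\infty$, property (i) holds with a constant $T_0$ which does not depend on $t$, $h$ or $d$.

*Step 4: decoding.* Choose the $h_{j,i}$ iid uniform on $\mathbb F\setminus\{0\}$, and independently the $d_i$ iid uniform on $\mathbb F$. Let $\mathcal C'\subset\mathbb F^{L-1}$ be defined by all the constraints at points smaller than $L$. Estimate $(x_1,\dots,x_{L-1})\in\mathcal C'$ by maximum likelihood from the first $L-1$ slots.

The probability of preferring one word to another is at most their Hellinger affinity. After averaging over $d$ and $h$, the error probability is therefore at most
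$$\sum_{e\ne0}P_h(e\in\mathcal C')\prod_{i:\,e_i\ne0}\bar{\mathsf B}(e_i),\qquad \bar{\mathsf B}(a)=Q^{-1}\sum_{x\in\mathbb F}\mathsf B(x,x+a).\tag{A.10}$$
Note that $\sum_{a\ne0}\bar{\mathsf B}(a)=\eta$.

Let $e$ have support $s_1<\dots<s_r$, and put $s_{r+1}=L$. With $\nu(s)=\#\{j\ge1:n_j\le s\}$, we show that
$$P_h(e\in\mathcal C')\le\prod_{l=1}^r(Q-1)^{-\nu(s_{l+1}-s_l)}.\tag{A.11}$$

Fix $j$, condition on the coefficients of lower levels, and suppose $e$ satisfies their constraints. Call the gap $[s_l,s_{l+1})$ *long* if its length is at least $n_j$. A long gap contains a point of $P_i$ for every $i\le j$. The long gaps divide the support into clusters. Let $s$ be the first point of a cluster which is followed by a long gap.

We claim that, for $i<j$, the vector $e^{(i)}$ vanishes between $s$ and the preceding support point, and that $s\in A_i$ and $e^{(i)}_s\ne0$. This is clear for $i=0$. If it holds for $i-1$, the partial sums defining $e^{(i)}$ are constant on the gap before $s$. They are zero there, because either that gap contains a point of $P_i$ or $s=s_1$. Thus $e_s^{(i)}=h_{i,s}e_s^{(i-1)}\ne0$, and the constraints of level $i$ force $s\notin P_i$. This proves the claim.

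Consequently $s$ lies in a block of level $j$ on which $e^{(j-1)}\ne0$. This block ends before the next cluster and before $L$, so different long gaps give different blocks. The equation of each such block holds with conditional probability at most $1/(Q-1)$, independently over the blocks. Multiplying over $j$ gives (A.11).

The support is determined by its gaps, and
$$\sum_{s\ge1}(Q-1)^{-\nu(s)}\le\sum_{j\ge0}2g\Big(\frac n{Q-1}\Big)^j\le4g.$$
By (A.8), the sum (A.10) is at most $\sum_{r\ge1}(4g\eta)^r\le1/80$. Fix $h$ and $d$ for which the error probability is at most $1/80$.

The constraint at $L$ determines $x_L$ from the earlier symbols, so $x_L$ is recovered from the first $L-1$ slots with error probability at most $1/80$. It is also recovered from the last slot, with error probability at most $\eta\le1/80$. Let $A$ and $A'$ be the events that the two estimates lie in a fixed half of $\mathbb F$. Since $x_L$ is uniform,
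$$P(A\cap A')-P(A)P(A')\ge\tfrac12-\tfrac2{80}-\big(\tfrac12+\tfrac1{80}\big)^2\ge\tfrac15.\qquad\square$$

### A.5 Proof of Theorems 3.2(iii) and 3.1(ii)

Apply Lemma A.3 with $R=\lambda/\kappa$, and put $T(m)=T_0+(\kappa/\lambda)\log m$. Any process with $\beta_m(t)=0$ for $t\ge T(m+1)$ satisfies Assumption 2.1, because then $\beta_m(t)\le e^{\lambda(T(m+1)-t)}$.

**PROOF OF THEOREM 3.2(iii).** Concatenate independent sequences from Lemma A.3 for $t=1,2,\dots$, and set $z_i=0$ for $i\le0$. Property (i) is preserved. Let $z^{\langle c\rangle}$, $c\in\mathbb Z$, be iid copies of the result. Choose distinct locations $u_{i,k}$ for $i\in\mathbb Z$ and $k\le N$. Put
$$\Phi_t(u_{i,k})=z^{\langle t-i\rangle}_{i,k},$$
and let $\Phi_t=0$ elsewhere. This process is stationary and bounded, with variance at most $v$.

Any $m$ locations see at most $m$ terms of each copy, and term $i$ of copy $c$ is seen at time $c+i$. So $\beta_m(t)=0$ for $t\ge T(m)$. The design $U_{t,k}=u_{t,k}$ reads the whole of $z^{\langle0\rangle}$, and Lemma A.3(ii) gives $\alpha_W(t)\ge1/5$ for every $t$. □

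**PROOF OF THEOREM 3.1(ii).** By Lemma A.3(iii), the sequences may be regarded as scalar. Consider one of them, of length $L+b$. Partition $\Omega$ into cells of equal volume, so many that $LN$ iid uniform points fall in distinct cells with probability at least $5/6$. An *itinerary* is an array $c=(c_{i,k})_{i\le L,\,k\le N}$ of distinct cells.

For each starting time $s\in\mathbb Z$, draw a variable $S_s$ with the law of the last term of $z$. Given $S_s$, draw one copy $z^{s,c}$ of $z$ for each itinerary $c$, conditionally independently and with last term $S_s$. Do this independently for all $s$ and for all the sequences in Lemma A.3.

At time $t$ and location $u$, record the following for each sequence:

- for each $i\le L$ and each $c$, the value $z_i^{t-i,c}$ if $u\in\bigcup_kc_{i,k}$, and a blank otherwise;
- the values $S_{t-i}$ for $L<i\le L+b$.

This is a countable list of symbols from a finite set. Let $\Phi_t(u)\in[0,1]$ be its image under a fixed measurable injection. The process is stationary and jointly measurable.

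Fix $m$ locations and a time gap of at least $T(m+1)$. Since the cells of an itinerary are distinct, these locations see at most $m$ of the first $L$ terms of each copy. Fix a sequence and a starting time $s$. If time $s+L+b$ precedes the future, the future sees nothing of these copies. Otherwise, as $T\ge b$, the past does not see $S_s$. By Lemma A.3(i), the part of each copy seen in the past is then independent of the pair formed by its future part and $S_s$. Conditional independence given $S_s$ extends this to all itineraries jointly. Hence $\beta_m(t)=0$ for $t\ge T(m+1)$.

Now take iid uniform locations. With probability at least $5/6$, those at times $1,\dots,L$ determine an itinerary $c$. On this event, each value $Z_{i,k}$ with $i\le L$ reveals $z_i^{0,c}$, and each value at the next $b$ times reveals $S_0$. The conditional law of these values given the design is that of $z$.

The last $t$ slots before the final one contain only zeros, so in the construction above we may take the itineraries to cover only the times on which $A$ depends, and record the zeros at all locations. This does not affect the bound on $\beta_m$. Intersect $A$ with the event that an itinerary is determined, and keep $A'$. The two events are then more than $t$ steps apart, and their covariance is at least $\frac56\cdot\frac15=\frac16$. □

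### A.6 Proofs for Section 4

**PROOF OF PROPOSITION 4.1.** Choose increasing integers $k_n$ with $C_{k_n}\ge e^{\lambda n}$. Let the $n$th sequence consist of $k_n$ iid fair bits, then $n$ zeros, and then the sum of the bits modulo 2. Any $k_n$ of its $k_n+1$ random terms are independent, and $n+1$ consecutive omitted terms include a random one. So the independence in Lemma A.3(i) holds at the gap
$$T(m)=2+\max\{n:k_n<m\},\qquad m=|I|+|J|,$$
where the maximum of the empty set is $0$.

Apply the construction in the preceding proof with $b=1$. Since $e^{\lambda T(m+1)}\le e^{2\lambda}C_m$, the bound on $\beta_m$ follows. Take $A$ and $A'$ to be the events that the sum of the bits, respectively the last term, is zero. Their covariance is $1/4$, so $\alpha_W(t)\ge\frac56\cdot\frac14\ge\frac16$. □

**PROOF OF PROPOSITION 4.2.** Take disjoint sets $\Omega_{k,i}$, $1\le i\le k$, $k\ge2$, of positive volume. For iid standard normal $G_{k,s}$ put $S_{k,s}=\operatorname{sign}\sum_{j=0}^{L_k}G_{k,s+j}$, where $L_k$ is chosen below. Given these, let $(\varepsilon_{k,s,i})_{i\le k}$ be independent over $(k,s)$ and uniform on the sign vectors with product $S_{k,s}$. Put $\Phi_t(u)=\varepsilon_{k,t-i,i}$ on $\Omega_{k,i}$, and $\Phi_t=0$ elsewhere.

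At $m$ locations, the visible signs with $k>m$ are iid and independent of everything else that is visible. Hence $\beta_m(t)=0$ for $t>\max_{2\le k\le m}(L_k+k)$, and $\beta_1\equiv0$.

Given $\{S_{k,s}\}_s$, the statistics
$$\xi_s=\prod_{i=1}^kY_{s+i,1}\,1_{\{U_{s+i,1}\in\Omega_{k,i}\}}/\operatorname{vol}(\Omega_{k,i})$$
are $k$-dependent, with means $S_{k,s}$ and variances bounded independently of $L_k$. Choose $n_k$ so that an average of $n_k$ of them is within $1/2$ of its conditional mean with probability at least $1-1/k$. Then choose $L_k$ so that $S_{k,s}$ is constant on $|s|\le n_k+k$ with probability at least $1-1/k$.

The signs of the averages over $[-n_k-k,-k)$ and over $[k,k+n_k)$ use observations more than $k$ steps apart. Both equal the fair sign $S_{k,0}$ with probability tending to one. As $\alpha_W$ is nonincreasing and at most $1/4$, the result follows. □

**PROOF OF PROPOSITION 4.3.** Fix the design. Split the errors as $V'+V''$, with variances $\sigma_1^2$ and $\sigma^2-\sigma_1^2$, and put $Z'=Z+V'$. Consider $n=|I|+|J|$ times. Replacing $\Phi$ by its approximation from $m$ locations changes the law of $Z'_{I\cup J}$ by at most $Cn^{1/2}m^{-r}/\sigma_1$ in total variation. Therefore
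$$\beta(Z'_I,Z'_J)\le Cm^\kappa e^{-\lambda t}+Cn^{1/2}m^{-r}.$$

Taking $m=\lceil(n^{1/2}e^{\lambda t})^{1/(\kappa+r)}\rceil$ shows that $Z'$ satisfies (A.1) with
$$\kappa'=\frac{\kappa}{2(\kappa+r)},\qquad \lambda'=\frac{\lambda r}{\kappa+r}.$$
Apply Section A.2 to $Z'$, whose variance is at most $v+\sigma_1^2$, with errors $V''$. Since $\sigma_1$ may be arbitrarily small, we obtain (3.1) for every
$$0<\mu<\frac{\lambda r-\kappa Nv/(4\sigma^2)}{\kappa+r}.$$
The right side is positive when $v/\sigma^2<4r\theta$, and it tends to $\lambda$ as $r\to\infty$. □

## References

Bolthausen, E. (1982): "On the central limit theorem for stationary mixing random fields," *Ann. Probab.*, 10, 1047–1050.

Bosq, D. (1998): *Nonparametric Statistics for Stochastic Processes*. Springer, New York.

Bradley, R. C. (1989): "A caution on mixing conditions for random fields," *Statist. Probab. Lett.*, 8, 489–491.

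Bradley, R. C. (2005): "Basic properties of strong mixing conditions. A survey and some open questions," *Probab. Surveys*, 2, 107–144.

Brandes, D.-P., I. V. Curato, and R. Stelzer (2023): "Inheritance of strong mixing and weak dependence under renewal sampling," *J. Appl. Probab.*, 60.

Divsalar, D., H. Jin, and R. J. McEliece (1998): "Coding theorems for 'turbo-like' codes," *Proc. 36th Allerton Conference*, 201–210.

Elias, P. (1954): "Error-free coding," *IRE Trans. Inform. Theory*, 4, 29–37.

Gallager, R. G. (1968): *Information Theory and Reliable Communication*. Wiley, New York.

Hall, P., and C. C. Heyde (1980): *Martingale Limit Theory and its Application*. Academic Press, New York.

Heinrichs, F. (2026): "A note on physical dependence and mixing conditions for triangular arrays," arXiv:2602.04250.

Johannes, J., and S. Subba Rao (2006): "Nonparametric prediction of nonstationary spatio-temporal processes," Preprint.

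Pawlas, Z., and M. Švarc Petráková (2026): "Mixing properties of random Laguerre tessellations," arXiv:2608.13235.

Rebeschini, P., and R. van Handel (2015): "Phase transitions in nonlinear filtering," *Electron. J. Probab.*, 20.

Shannon, C. E. (1959): "Probability of error for optimal codes in a Gaussian channel," *Bell System Tech. J.*, 38, 611–656.

Tran, L. T. (1990): "Kernel density estimation on random fields," *J. Multivariate Anal.*, 34, 37–53.

Viterbi, A. J. (1967): "Error bounds for convolutional codes and an asymptotically optimum decoding algorithm," *IEEE Trans. Inform. Theory*, 13, 260–269.
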